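# Approximate Model Predictive Control from Value Regression Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned value function is usually turned into a controller by minimizing a look-ahead loss, either online or while training a policy network. For nonconvex, set-valued model predictive control (MPC), this step is a global optimization problem. We show that it can be omitted. For any soft constrained MPC problem with locally Lipschitz data, it suffices to learn the globally optimal value as a function of the state and of a linear cost on the first input. The second argument is unnecessary in three problem classes, including all nonlinear problems with a quadratic input-increment penalty. Given a uniform value error $\varepsilon$, polynomially many randomly shifted finite differences yield, with high probability, an $O(\varepsilon^{1/3})$-optimal input at every state of a compact set. The rate is $O(\varepsilon^{1/2})$ for smooth problems under an invertibility and a monotonicity condition. Both exponents are optimal among methods that evaluate the cost subexponentially often in the number of inputs. For stabilizing MPC, a small mean regression error on a distribution sampled offline then implies constraint satisfaction and practical stability over a prescribed finite time, with high probability. No policy class and no continuous optimal policy are assumed.

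## I. Introduction

Approximate MPC replaces online optimization by a controller that is learned offline. When the MPC problem is nonconvex, its optimal inputs can be set-valued and may admit no continuous selection. Regression on inputs then averages incompatible solutions. The optimal value is single-valued, which makes it a natural regression target.

Two recent works build on this observation. Chatzikiriakos et al. [2] learn the value function of a soft constrained MPC and minimize a one-step look-ahead loss online. Gridding this problem takes a number of evaluations that is exponential in the input dimension. Milios et al. [1] move the minimization offline by training a policy network on the same loss, in the spirit of [3]. Their consistency theorem assumes that the network represents a continuous exact minimizer. Their stability theorem assumes uniform error bounds for both networks, whereas training controls average errors.

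Other approaches validate a trained policy statistically [4], or obtain uniform guarantees from data that cover the state space [5], [6]. Such covers grow exponentially with the state dimension. In general Markov decision processes, a representable value function does not suffice for efficient offline imitation from action labels [7].

This leaves a basic question open. *If the value of a nonconvex MPC problem can be learned, can its controller be obtained at comparable cost?*

*Contribution:* We answer affirmatively. The learned function is the MPC value with an added linear cost on the first input. In three problem classes, the ordinary value function suffices (Proposition 1). For these regression targets we prove the following.

1) *Policy extraction.* Any uniformly $\varepsilon$-accurate approximation determines a policy that is near-optimal at every state of a compact set, with high probability over a one-time random draw (Theorem 1). For a nonlinear system with $n_u$ inputs and an input-increment penalty, the suboptimality is at most $11\,n_u(L\Lambda)^{2/3}\varepsilon^{1/3}$. Here $L$ is a Lipschitz constant of the cost and $\Lambda$ is the input range.

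2) *Stability and statistical consistency.* For stabilizing MPC and small $\varepsilon$, the policy is safe and practically stabilizing (Theorem 2). Over a finite time and with high probability, a mean error bound can replace the uniform one (Theorem 3). If the regression class approximates the value well enough, polynomially many MPC solves suffice (Corollary 2). Exact look-ahead minimization can fail even with an exponentially small mean squared error (Section V).

3) *Optimality.* The suboptimality exponents, $1/3$ in the Lipschitz cases and $1/2$ in the smooth case, cannot be improved with polynomially many evaluations and polynomial constants (Theorem 4).

Several tools are borrowed. The link between value gradients and optimal inputs is classical [8], as is reading a feedback off a nearby state [9]. Random linear costs are used in [10] to differentiate optimizers. Our closest technical source is Lee, Sidford and Vempala [11, Lemmas 9–10]. They compute approximate subgradients of a convex function by randomly shifted differences, with an $\varepsilon^{1/3}$ error. Here an arbitrary subgradient is not enough, because it may correspond to an average of optimal inputs, and the guarantee must hold at all states at once. We also use random rounding as in [12], and a coupling of expert and learner trajectories related to [13].

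*Outline:* Section II states the problem and Section III presents the method. Section IV contains the guarantees and the lower bound. Section V compares the method with look-ahead minimization. Longer proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$-th unit vector, and $\operatorname{dist}$ is the distance to a set. The projection onto an interval $I$ is $\operatorname{clip}_I$, and $[\cdot]_+$ is the componentwise positive part. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

## II. Preliminaries

### A. Soft Constrained MPC

Consider the system $x(k+1)=f(x(k),u(k))$ with state $x\in\mathbb R^{n_x}$, a compact input set $\mathbb U\subset\mathbb R^{n_u}$, and state constraints $\mathbb X=\{x\mid H_xx\le\mathbf 1\}$. After the slack variables are eliminated, the MPC problem reads
$$
V(x):=\min_{u_0,\dots,u_{N-1}\in\mathbb U}\ \sum_{i=0}^{N-1}\ell(x_i,u_i)+V_{\rm f}(x_N),\qquad x_0=x,\quad x_{i+1}=f(x_i,u_i).\tag{1}
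$$
The stage cost $\ell$ includes a penalty such as $\rho\|[H_xx-(1-\eta)\mathbf 1]_+\|_1$, with weight $\rho$ and tightening $\eta$. The terminal constraint is also softened and is part of $V_{\rm f}$. The functions $f$, $\ell$ and $V_{\rm f}$ are locally Lipschitz.

Let $W$ be the optimal cost of the last $N-1$ stages, with $W=V_{\rm f}$ if $N=1$. Define
$$
Q(x,u):=\ell(x,u)+W(f(x,u)),\qquad \Delta(x,u):=Q(x,u)-V(x)\ge0 .
$$
We call $\Delta$ the *gap*. The set of MPC inputs is $\mathcal U_{\rm MPC}(x)=\{u\in\mathbb U\mid\Delta(x,u)=0\}$.

We work on a compact set $\mathcal S$ contained in a ball of radius $r_{\mathcal S}$. Throughout, $L>0$ is a Lipschitz constant of $Q$ on $\mathcal S\times\mathbb U$. The following assumption is used only for closed-loop statements.

**Assumption 1.** The costs are nonnegative, and $\mathcal S=\{x\mid V(x)\le\bar V\}\subseteq\mathbb X$ for some $\bar V>0$. There are $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that all $x\in\mathcal S$ and $u\in\mathbb U$ satisfy $\ell(x,u)\ge\alpha_1(\|x\|)$, $V(x)\le\alpha_2(\|x\|)$, and
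$$
Q(x,u)\le2\bar V\ \Longrightarrow\ \ell(x,u)+V(f(x,u))\le Q(x,u).\tag{2}
$$

For the penalty above, $\mathcal S\subseteq\mathbb X$ holds if $\bar V\le\rho\eta$. The usual shifted input sequence gives (2) if $V_{\rm f}$ satisfies the terminal decrease condition on $\{V_{\rm f}\le2\bar V\}$.

### B. Problem Formulation and Objectives

Offline, we can compute globally optimal MPC values at chosen points and fit a regressor $\hat V$ to them. Online, we know $f$ and $\ell$ and can evaluate $\hat V$. We have two objectives.

1) Given a uniform error bound on $\hat V$, compute an input with a small gap at every $x\in\mathcal S$, using polynomially many evaluations of $\hat V$.

2) Obtain closed-loop guarantees from the mean regression error alone.

Here "polynomial" refers to the dimensions, the accuracy and the regularity constants of the problem. These constants may depend on the horizon. We do not claim that every value function is easy to learn.

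## III. Recovering the Policy from the Value

### A. Probing the Value Function

Consider $\varphi(d)=\min_{u\in\mathbb U}\{Q(x,u)-d^\top u\}$. Wherever $\varphi$ is differentiable, the minimizer is $-\nabla\varphi(d)$. However, a small value error says nothing about gradients, and difference quotients average different minimizers.

For example, let $\mathbb U=[-1,1]$ and $Q=1-u^2$, so that $\varphi(d)=-|d|$. A central difference at $d=0$ returns the worst input, $u=0$. This failure can be detected, because the left and right slopes disagree. After a small shift of $d$ they agree, and the difference returns an optimal input.

To formalize this, let $I=I_1\times\dots\times I_m$ be a compact box with side lengths at most $\Lambda$. For a step $\tau>0$, define the clipped slopes
$$
s_i^+(\varphi,d):=\operatorname{clip}_{I_i}\frac{\varphi(d+\tau e_i)-\varphi(d)}{\tau},\qquad s_i^-(\varphi,d):=s_i^+(\varphi,d-\tau e_i).
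$$

**Assumption 2.** There are known continuous maps $\Psi$ and $c$, a known measurable *decoder* $\Gamma$ with values in $\mathbb U$, a box $I$, and constants $r,\Lambda,L_0,L_1,L_2>0$, $K\ge0$, $\gamma\in\{1,2\}$ with the following properties. The function
$$
\varphi_x(d):=V(\Psi(x,d))-c(x,d),\qquad d\in\mathbb R^m,
$$
is $L_0$-Lipschitz in $x\in\mathcal S$ whenever $\|d\|_\infty\le2r$. For each $x\in\mathcal S$ and $\|d\|_\infty\le r$, there is $p\in I$ such that
$$
s_i^+(\varphi_x,d)-K\tau\le p_i\le s_i^-(\varphi_x,d)+K\tau\qquad\text{for all }i\text{ and }\tau\in(0,r],\tag{3}
$$
$$
\Delta(x,\Gamma(x,d,q))\le L_1\|d\|_\infty+L_2\|q-p\|_1^\gamma\qquad\text{for all }q\in I.\tag{4}
$$

Every problem (1) meets this assumption once the regression target is extended. Many problems meet it without the extension.

**Proposition 1.** Assumption 2 holds in each of the following cases.

* **(A) Any problem.** The function $V$ is extended to $V(x,d):=\min_{u\in\mathbb U}\{Q(x,u)-d^\top u\}$, and $\Psi(x,d)=(x,d)$.
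* **(B) Input-increment penalty.** The state is $x=(z,v)$, where $v$ is the previous input. Moreover, $f(x,u)=(f_0(z,u),u)$ and $\ell(x,u)=\ell_0(z,u)+\frac12(u-v)^\top R(u-v)$ with $R\succ0$.
* **(C) Constant input matrix.** We have $f(x,u)=a(x)+Bu$, where $a$ is a homeomorphism of $\mathbb R^{n_x}$. The set $\mathbb U$ is a box, and $\ell(x,u)=\ell_0(x)+\frac12\sum_iw_iu_i^2$ with $w_i>0$.
* **(D) Smooth problems.** The set $\mathbb U$ is convex, and $f,\ell$ have locally Lipschitz derivatives. The function $W$ is a pointwise minimum of functions $\tilde W$ whose gradients are uniformly bounded and uniformly Lipschitz on bounded sets. Let $\mathcal S'=\mathcal S+[-2r,2r]^{n_x}$, and let the box $I$ contain all gradients $\nabla_x(\ell+\tilde W\circ f)$ on $\mathcal S'\times\mathbb U$. On this set, $\partial_xf$ is invertible. For some $\mu>0$ and all $x\in\mathcal S'$, $q\in I$, the map
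$$
u\mapsto F(x,u,q):=\nabla_u\ell+(\partial_uf)^\top(\partial_xf)^{-\top}(q-\nabla_x\ell)
$$
is $\mu$-strongly monotone on $\mathbb U$.

In (A)–(C), $m=n_u$ and $\gamma=1$. In (D), $m=n_x$ and $\gamma=2$. In (A) and (B), $r$ is arbitrary, $K=0$, $L_0=L$, $L_1=n_u\Lambda$ and $L_2=2L$, where $\Lambda$ bounds the sides of a box containing $\mathbb U$.

Appendix A gives the proof, the decoders and the remaining constants.

Cases (A)–(C) allow exact penalties. Case (A) changes only the regression target, and the MPC being imitated stays the same. It uses only that $Q$ is Lipschitz. It therefore also covers the coupled slack variables of [1], [2] whenever $Q$ is finite and Lipschitz on $\mathcal S\times\mathbb U$.

In (D), the condition on $W$ holds if $V_{\rm f}$ also has a locally Lipschitz derivative: take $\tilde W$ to be the cost of a fixed input sequence. The monotonicity condition holds, for example, if $f=a(x)+Bu$ and $\ell$ is a state cost plus a strongly convex input cost. It does not require $Q$ to be convex.

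### B. The Probing Policy

Fix an accuracy $\varepsilon>0$ and a confidence parameter $\zeta\in(0,1)$. Set
$$
\sigma:=(32m^2\Lambda\varepsilon)^{\frac{\gamma}{\gamma+2}}\Big(\frac{L_2}{L_1}\Big)^{\frac2{\gamma+2}},\qquad
\tau:=\sqrt{\frac{8\varepsilon\sigma}{\Lambda}},\qquad
J:=\Big\lceil n_x\log_2\Big(1+\frac{2r_{\mathcal S}L_0}{\varepsilon}\Big)+\log_2\frac1\zeta\Big\rceil .\tag{5}
$$
We call $\varepsilon$ *admissible* if $\sigma\le r$, $\tau\le r$ and $4K\sigma\le\Lambda$. All sufficiently small $\varepsilon$ are admissible. In cases (A) and (B), every $\varepsilon$ is.

Draw shifts $d_1,\dots,d_J$ once, independently and uniformly from $[-\sigma,\sigma]^m$. For any approximation $g$ of $V$, the input $\pi(x;g)$ is computed in three steps.

1. Evaluate $\hat\varphi(d):=g(\Psi(x,d))-c(x,d)$ at all points $d_j$ and $d_j\pm\tau e_i$.
2. Select the first shift $d^\star$ that minimizes the *kink score*
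$$
\kappa(\hat\varphi,d):=\sum_{i=1}^m\big(s_i^-(\hat\varphi,d)-s_i^+(\hat\varphi,d)\big).
$$
3. Set $q_i=\frac12\big(s_i^-(\hat\varphi,d^\star)+s_i^+(\hat\varphi,d^\star)\big)$ and return $\Gamma(x,d^\star,q)$.

The policy evaluates $g$ at $M:=J(2m+1)$ points, which we call the *probes* of $x$. These evaluations can run in parallel. The decoder is a projection onto $\mathbb U$ in (A) and (B), a rescaling in (C), and a strongly monotone variational inequality in (D).

### C. Learning Procedure

To handle average errors, we round values to a randomly offset grid:
$$
[y]_\omega:=2\varepsilon\Big(\Big\lfloor\frac y{2\varepsilon}+\omega\Big\rfloor-\omega+\frac12\Big),\qquad\omega\sim\operatorname{Unif}[0,1).
$$
For fixed $y$ and $y'$,
$$
|[y]_\omega-y|\le\varepsilon,\qquad\Pr\big([y]_\omega\ne[y']_\omega\big)\le\frac{|y-y'|}{2\varepsilon}.\tag{6}
$$
The *rounded controller* based on $g$ applies $u(k)=\pi(x(k);[g]_{\omega(k)})$, with a fresh independent offset $\omega(k)$ at each step. We call it the *teacher* if $g=V$, and the *student* if $g=\hat V$.

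> **Algorithm 1** Learning procedure.
>
> **Input:** Initial distribution $\mathcal P_0$ on $\mathcal S$, duration $T$, sample size $N_s$, parameters $\varepsilon,\zeta$.
>
> 1. Draw the shifts $d_1,\dots,d_J$.
> 2. Define a distribution $\mathcal P$ as follows. Run the teacher from $x(0)\sim\mathcal P_0$, pick $k\in\{0,\dots,T-1\}$ uniformly, and pick one of the $M$ probes of $x(k)$ uniformly.
> 3. Fit $\hat V$ to the values of $V$ at $N_s$ independent samples from $\mathcal P$.
>
> **Output:** The student based on $\hat V$.

Each sample requires at most $TM$ MPC solves. The distribution $\mathcal P$ does not depend on $\hat V$, so all data can be collected before training.

## IV. Theoretical Analysis

### A. Uniform Near-Optimality

**Theorem 1.** Let Assumption 2 hold and let $\varepsilon$ be admissible. With probability at least $1-\zeta$ over the shifts, the following holds simultaneously for all $x\in\mathcal S$ and all functions $g$ with $|g-V|\le\varepsilon$ at the probes of $x$:
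$$
\Delta(x,\pi(x;g))\le\delta:=2\,(32m^2\Lambda L_1\varepsilon)^{\frac\gamma{\gamma+2}}\,L_2^{\frac2{\gamma+2}}.\tag{7}
$$
In cases (A) and (B), $\delta\le11\,n_u(L\Lambda)^{2/3}\varepsilon^{1/3}$.

The proof is in Appendix B. We call the shifts *good* if this conclusion holds. The function $g$ may be discontinuous, and it may be chosen after the shifts. States with several optimal inputs are included.

For uniformly convergent value approximations, this achieves the consistency objective of [1] without a continuous optimal policy.

**Corollary 1.** Let Assumption 2 hold. Let $\varepsilon_j\to0$ be admissible and $\sum_j\zeta_j<\infty$. Let $\pi_j$ be the probing policy with parameters $(\varepsilon_j,\zeta_j)$, based on a function that is $\varepsilon_j$-accurate at all probes. Then, with probability one,
$$
\operatorname{dist}(\pi_j(x),\mathcal U_{\rm MPC}(x))\to0\qquad\text{for all }x\in\mathcal S .
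$$

*Proof.* By the Borel–Cantelli lemma, the shifts are good for all large $j$, so $\Delta(x,\pi_j(x))\to0$ for all $x$. Since $\mathbb U$ is compact and $\Delta$ is continuous, every accumulation point of $\pi_j(x)$ lies in $\mathcal U_{\rm MPC}(x)$. ∎

### B. Input-to-State Stability

Let $\chi:=\alpha_1\circ\alpha_2^{-1}$ and $v_\delta:=\delta+\chi^{-1}(2\delta)$.

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that $\varepsilon$ is admissible, the shifts are good, and $v_\delta\le\bar V$. Apply $u(k)=\pi(x(k);g_k)$, where each $g_k$ is $\varepsilon$-accurate at the probes. Then every trajectory with $x(0)\in\mathcal S$ satisfies, for all $k\ge0$,
$$
x(k)\in\mathcal S\subseteq\mathbb X,\qquad
\|x(k)\|\le\beta(\|x(0)\|,k)+\alpha_1^{-1}(v_\delta),\qquad
\sum_{i<k}\ell(x(i),u(i))\le V(x(0))+k\delta,\tag{8}
$$
where $\beta\in\mathcal{KL}$ depends only on $\alpha_1$ and $\alpha_2$.

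*Proof.* Let $x\in\mathcal S$, and let $x^+$ be its successor under the applied input $u$. Theorem 1 gives $Q(x,u)\le V(x)+\delta\le2\bar V$. Hence, by (2),
$$
V(x^+)\le V(x)-\ell(x,u)+\delta\le V(x)-\chi(V(x))+\delta .\tag{9}
$$
If $\chi(V(x))\le2\delta$, then $V(x^+)\le v_\delta$. Otherwise $V(x^+)\le V(x)-\frac12\chi(V(x))$. Thus both $\mathcal S$ and $\{V\le v_\delta\}$ are invariant.

If $V(x(k))>v_\delta$, the second alternative held at all earlier steps. Therefore
$$
V(x(k))+\tfrac k2\chi(V(x(k)))\le\alpha_2(\|x(0)\|).
$$
Since $V(x)\ge\alpha_1(\|x\|)$, the state bound follows with $\beta(s,k)=\alpha_1^{-1}\big((\mathrm{id}+\frac k2\chi)^{-1}(\alpha_2(s))\big)$. Summing the first inequality in (9) gives the cost bound. ∎

### C. Statistical Consistency

We now remove the uniform error bound.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that $\varepsilon$ is admissible, the shifts are good, and $v_\delta\le\bar V$. For every measurable $\hat V$, the student started from $x(0)\sim\mathcal P_0$ satisfies (8) for all $k\le T$ with probability at least
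$$
1-\frac{TM}{2\varepsilon}\,\mathbb E_{\mathcal P}|\hat V-V| .\tag{10}
$$

*Proof.* By (6), each $[V]_{\omega(k)}$ is $\varepsilon$-accurate. Theorem 2 therefore shows that the teacher always satisfies (8).

Run the student and the teacher with the same initial state and the same offsets. Let $y_{k,1},\dots,y_{k,M}$ be the teacher's probes at time $k$. They depend only on $x(0)$ and on earlier offsets, so they are independent of $\omega(k)$. By (6) and a union bound, the probability that $[\hat V(y_{k,j})]_{\omega(k)}\ne[V(y_{k,j})]_{\omega(k)}$ for some $k<T$ and some $j$ is at most
$$
\frac1{2\varepsilon}\sum_{k<T}\sum_{j\le M}\mathbb E|\hat V(y_{k,j})-V(y_{k,j})|=\frac{TM}{2\varepsilon}\,\mathbb E_{\mathcal P}|\hat V-V| .
$$
Outside this event, induction on $k$ shows that both controllers read the same values and apply the same inputs. Their trajectories then agree up to time $T$. ∎

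For any regression method that is consistent in mean square, the expectation of (10) tends to one as $N_s\to\infty$.

For a finite-sample statement, let $|V|\le V_{\max}$ at all possible probes. Let $\mathcal F$ be a function class of pseudo-dimension $n_{\mathcal F}\ge1$, and let $\hat V$ be a least-squares fit in $\mathcal F$, truncated at $\pm V_{\max}$. By [14, Theorem 11.5] and rescaling, there is a universal constant $C_0$ such that, for $N_s\ge2$,
$$
\mathbb E\,\mathbb E_{\mathcal P}|\hat V-V|^2\le C_0V_{\max}^2n_{\mathcal F}\frac{\log N_s}{N_s}+2\inf_{g\in\mathcal F}\mathbb E_{\mathcal P}|g-V|^2 .\tag{11}
$$

**Corollary 2.** Under the conditions of Theorem 3, let $\epsilon_0:=\zeta\varepsilon/(TM)$. Suppose that $N_s\ge2$,
$$
\inf_{g\in\mathcal F}\mathbb E_{\mathcal P}|g-V|^2\le\epsilon_0^2,\qquad\text{and}\qquad\frac{N_s}{\log N_s}\ge\frac{C_0V_{\max}^2n_{\mathcal F}}{\epsilon_0^2}.
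$$
Then the student satisfies (8) for all $k\le T$ with probability at least $1-\zeta$ over the data, the initial state and the offsets.

*Proof.* The right side of (11) is at most $3\epsilon_0^2$. By Jensen's inequality and (10), the failure probability is at most $\sqrt3\,\zeta/2$. ∎

By (7), a gap $\delta$ requires $\varepsilon$ of order $\delta^3$ in cases (A)–(C), and of order $\delta^2$ in case (D). The total number of MPC solves is therefore polynomial in $n_x$, $n_u$, $n_{\mathcal F}$, $T$, $1/\delta$, $1/\zeta$ and the problem constants.

### D. Optimality of the Exponents

Exhaustive minimization of $Q$ with an $\varepsilon$-accurate tail cost gives a gap of at most $2\varepsilon$. The next result shows that efficient methods cannot match this, even with exact access to the tail cost.

**Theorem 4.** Fix one of the cases (A)–(D), with its exponent $\gamma$. Let $m\ge1$ and $0<\varepsilon\le10^{-4}$. There is a random problem of this case, with $n_x=n_u=m$, $N=1$ and $\mathcal S=\{0\}$, that has the following properties.

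1. Only $V_{\rm f}$ is random. The constants in Assumption 2 are polynomial in $m$ and independent of $\varepsilon$ and of the realization.
2. A single deterministic function $\hat V$ satisfies $|\hat V-V|\le\varepsilon$ everywhere, for every realization.
3. Consider any adaptive randomized algorithm that knows $f$, $\ell$, $\mathbb U$ and $\hat V$, and evaluates $V_{\rm f}$ and its derivatives at fewer than $2^{m-1}$ points. With probability at least $1/2$, its output $u\in\mathbb U$ satisfies
$$
\Delta(0,u)\ge\tfrac1{40}\,\varepsilon^{\gamma/(\gamma+2)} .
$$

The proof is in Appendix C. Now take $\varepsilon=m^{-t}$ for a large fixed $t$, and let $m$ grow. It follows that no algorithm with $\operatorname{poly}(m,1/\varepsilon)$ evaluations guarantees a gap of $\operatorname{poly}(m)\,\varepsilon^\theta$ for any $\theta>\gamma/(\gamma+2)$. This establishes that the exponent in (7) is sharp. We make no such claim for the stability radius in (8) or for the powers of the dimension.

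## V. Illustrative Example

We show that exact look-ahead minimization has no counterpart of Theorem 3. Let $n_x=n_u=m$ and
$$
f=x+u,\qquad\ell=\|x\|^2+\|u\|^2,\qquad V_{\rm f}=2\|x\|^2,\qquad\mathbb U=[-3,3]^m,
$$
with no state constraints. The input $u=-x$ shows that $V(x)\le2\|x\|^2$ on $\mathbb U$, and that $V_{\rm f}$ satisfies the terminal decrease condition there. The problem belongs to case (C) and satisfies Assumption 1 with $\bar V=2$.

Let $\mathcal P$ be any training distribution. Choose a maximal set of points in the shell $\frac12\le\|y\|\le1$ with pairwise distances at least $\frac14$. Comparing volumes shows that it has at least $4^m-2^m\ge2^m$ elements. The open balls of radius $\frac18$ around these points are disjoint. One of them, with center $y_0$, therefore has $\mathcal P$-mass at most $2^{-m}$. Define
$$
\hat V(y):=V(y)-7\,[\,1-8\|y-y_0\|\,]_+ .
$$
The error is $56$-Lipschitz, and its mean square is at most $49\cdot2^{-m}$.

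Consider the look-ahead loss $\ell(x,u)+\hat V(x+u)$ at a state with $\|x\|\le\frac98$. The input $y_0-x$ has loss at most $\|x\|^2+(17/8)^2+2-7<\|x\|^2$. Every input whose successor misses the ball has loss at least $\|x\|^2$. All minimizers therefore steer into the ball. By induction, $\frac38\le\|x(k)\|\le\frac98$ for all $k\ge1$, from every initial state in the unit ball.

Now let $\mathcal P$ be the distribution of Algorithm 1, with good shifts, and give the same $\hat V$ to the student. For fixed $T$ and a fixed small $\delta$, the factor $TM/\varepsilon$ is polynomial in $m$. By Theorem 3, the student satisfies (8) up to time $T$ with probability at least $1-\operatorname{poly}(m)2^{-m}$. Global minimization seeks out the rare regression error, while the probing policy is unlikely to encounter it.

## Appendix

### A. Proof of Proposition 1

If $p\in I$ and an inequality in (3) holds before clipping, it also holds after clipping. We use this in every case.

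*Case (A).* Take $c=0$ and a box $I\supseteq-\mathbb U$. The function $\varphi_x(d)=\min_u\{Q(x,u)-d^\top u\}$ is $L$-Lipschitz in $x$. Let $u^*$ be a minimizer at $d$, and set $p=-u^*$. Then $\varphi_x(d+h)\le\varphi_x(d)+p^\top h$ for all $h$. Choosing $h=\pm\tau e_i$ gives (3) with $K=0$.

Let $\Gamma(x,d,q)$ be a point of $\mathbb U$ nearest to $-q$, with ties broken lexicographically. Then $\|\Gamma-u^*\|\le2\|q-p\|$. For $u^\circ\in\mathcal U_{\rm MPC}(x)$, optimality of $u^*$ gives
$$
\Delta(x,u^*)\le d^\top(u^*-u^\circ)\le n_u\Lambda\|d\|_\infty .
$$
Hence (4) holds with $L_1=n_u\Lambda$ and $L_2=2L$.

*Case (B).* Take $\Psi(x,d)=(z,v+R^{-1}d)$ and $c=d^\top v+\frac12d^\top R^{-1}d$. The variable $v$ enters $Q$ only through the increment penalty. Expanding the square gives
$$
Q(\Psi(x,d),u)=Q(x,u)-d^\top u+c(x,d).
$$
Thus $\varphi_x$ is the same function as in case (A).

*Case (C).* Take $r=1$, $\Psi(x,d)=a^{-1}(a(x)+Bd)$ and $c=\ell_0\circ\Psi$. Then
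$$
\varphi_x(d)=\min_{u\in\mathbb U}\Big\{\tfrac12\sum_iw_iu_i^2+W\big(a(x)+B(u+d)\big)\Big\}.\tag{12}
$$
Let $L_W$ be a Lipschitz constant of $W$ on the bounded set of arguments that occur. Let $L_a$ be one for $a$ on $\mathcal S$. We can then take $L_0=L_WL_a$.

Write $\mathbb U=\prod_i[\underline u_i,\bar u_i]$ and set $I_i=[-w_i\bar u_i,-w_i\underline u_i]$. Let $u^*$ minimize (12), and set $p_i=-w_iu_i^*$.

If $u_i^*-\tau\ge\underline u_i$, the input $u^*-\tau e_i$ is feasible at $d+\tau e_i$ and leaves the argument of $W$ unchanged. This gives $s_i^+\le p_i+w_i\tau/2$. Otherwise, clipping gives $s_i^+\le-w_i\underline u_i<p_i+w_i\tau$. The symmetric argument at $\bar u_i$ gives $s_i^-\ge p_i-w_i\tau$. So (3) holds with $K=\max_iw_i$.

Replacing $d$ by $0$ changes the objective in (12) by at most $L_W\|Bd\|$. Hence $\Delta(x,u^*)\le2L_W\|Bd\|$. With the decoder $\Gamma_i=-q_i/w_i$, inequality (4) holds for $L_1=2L_W\|B\|\sqrt{n_u}$ and $L_2=L/\min_iw_i$.

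*Case (D).* Take $\Psi=x+d$ and $c=0$. Let $L_0$ be a Lipschitz constant of $Q$ on $\mathcal S'\times\mathbb U$. Choose $K$ so that every function $\tilde Q=\ell+\tilde W\circ f$ has a $2K$-Lipschitz gradient on $\operatorname{conv}(\mathcal S')\times\mathbb U$. Let $C$ bound $\|(\partial_xf)^{-1}\partial_uf\|$ on $\mathcal S'\times\mathbb U$.

Put $y=x+d$ and choose $u^*\in\mathcal U_{\rm MPC}(y)$. Choose $\tilde W$ attaining the minimum at $f(y,u^*)$. Then $\tilde Q\ge Q$, with equality at $(y,u^*)$. With $p=\nabla_x\tilde Q(y,u^*)$ and $h=\pm\tau e_i$,
$$
V(y+h)\le\tilde Q(y+h,u^*)\le V(y)+p^\top h+K\|h\|^2 ,
$$
which proves (3).

The chain rule gives $F(y,u^*,p)=\nabla_u\tilde Q(y,u^*)=:\lambda$. Since $u^*$ minimizes $\tilde Q(y,\cdot)$ over the convex set $\mathbb U$, we have $\lambda^\top(u-u^*)\ge0$ for all $u\in\mathbb U$.

Define $\Gamma(x,d,q)$ as the point $\hat u\in\mathbb U$ with $F(y,\hat u,q)^\top(u-\hat u)\ge0$ for all $u\in\mathbb U$. It exists by Brouwer's theorem. By strong monotonicity, it is unique and continuous in $(y,q)$. For $\xi=\hat u-u^*$,
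$$
\mu\|\xi\|^2\le\big(F(y,\hat u,q)-F(y,u^*,q)\big)^\top\xi\le-F(y,u^*,q)^\top\xi\le-\lambda^\top\xi+C\|q-p\|\,\|\xi\| .
$$
Since $\lambda^\top\xi\ge0$, we obtain $\|\xi\|\le C\|q-p\|/\mu$ and $\lambda^\top\xi\le C^2\|q-p\|^2/\mu$. Consequently,
$$
\Delta(x,\hat u)\le\Delta(y,\hat u)+2L_0\|d\|\le\lambda^\top\xi+K\|\xi\|^2+2L_0\|d\| .
$$
This proves (4) with $\gamma=2$, $L_1=2L_0\sqrt{n_x}$ and $L_2=C^2(\mu^{-1}+K\mu^{-2})$. ∎

### B. Proof of Theorem 1

For $x\in\mathcal S$, define $D_x(d):=\kappa(\varphi_x,d)+2mK\tau$. This is the total length of the $m$ intervals in (3), so it is nonnegative. Put $\Theta:=m\tau\Lambda/\sigma$.

1) *A random shift has a small score.* Let $d$ be uniform on $[-\sigma,\sigma]^m$. Fix all coordinates except the $i$-th, and write $s(t)$ for $s_i^+(\varphi_x,d)$ as a function of that coordinate. Since $s$ takes values in an interval of length at most $\Lambda$,
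$$
\frac1{2\sigma}\int_{-\sigma}^{\sigma}\big(s(t-\tau)-s(t)\big)\,dt
=\frac1{2\sigma}\Big(\int_{-\sigma-\tau}^{-\sigma}s-\int_{\sigma-\tau}^{\sigma}s\Big)\le\frac{\tau\Lambda}{2\sigma}.
$$
Summing over $i$ and using $4K\sigma\le\Lambda$ gives $\mathbb E\,D_x(d)\le\Theta$. By Markov's inequality, $\Pr(D_x(d)>2\Theta)\le\frac12$.

2) *One list of shifts serves a net of states.* By a volume argument, $\mathcal S$ contains an $(\varepsilon/L_0)$-net $\mathcal N$ with at most $(1+2r_{\mathcal S}L_0/\varepsilon)^{n_x}$ points. By (5), $|\mathcal N|2^{-J}\le\zeta$. Hence, with probability at least $1-\zeta$, every $x'\in\mathcal N$ has a shift $d_j$ with $D_{x'}(d_j)\le2\Theta$. This event does not involve $g$, and we assume it from now on.

3) *The selected shift has a small score.* Changing a function by at most $\varepsilon$ changes each clipped slope by at most $2\varepsilon/\tau$, and the score by at most $4m\varepsilon/\tau$.

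Fix $x$ and $g$. Choose $x'\in\mathcal N$ within distance $\varepsilon/L_0$ of $x$, and let $d_j$ be its shift from step 2. At all evaluated points, $|\hat\varphi-\varphi_x|\le\varepsilon$ and $|\varphi_x-\varphi_{x'}|\le\varepsilon$. Therefore
$$
\kappa(\varphi_x,d^\star)\le\kappa(\hat\varphi,d^\star)+\frac{4m\varepsilon}\tau\le\kappa(\hat\varphi,d_j)+\frac{4m\varepsilon}\tau\le\kappa(\varphi_{x'},d_j)+\frac{12m\varepsilon}\tau .
$$
It follows that $D_x(d^\star)\le2\Theta+12m\varepsilon/\tau$.

4) *Decoding.* Let $p$ be the vector that Assumption 2 provides at $(x,d^\star)$. Each $q_i$ is within $2\varepsilon/\tau$ of the midpoint of the interval in (3), and this interval contains $p_i$. Thus
$$
\|q-p\|_1\le\frac{D_x(d^\star)}2+\frac{2m\varepsilon}\tau\le\frac{m\tau\Lambda}\sigma+\frac{8m\varepsilon}\tau=\sqrt{\frac{32m^2\Lambda\varepsilon}\sigma}.
$$
Since $q\in I$, inequality (4) and the choice of $\sigma$ give
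$$
\Delta(x,\pi(x;g))\le L_1\sigma+L_2\Big(\frac{32m^2\Lambda\varepsilon}\sigma\Big)^{\gamma/2}=2L_1\sigma=\delta .
$$
In cases (A) and (B), this equals $2\cdot128^{1/3}\,n_u(L\Lambda)^{2/3}\varepsilon^{1/3}$, and $2\cdot128^{1/3}<11$. ∎

### C. Proof of Theorem 4

The construction hides the good inputs in narrow wells. The wells are dense enough that their locations barely affect the value, yet they occupy an exponentially small fraction of the volume.

1) *Construction.* Set $\nu=(\varepsilon/400)^{1/(\gamma+2)}$ and $b=\nu^\gamma$. Then $b\le\nu\le1/30$ and $\varepsilon=400b\nu^2\le b/2$. Let $\mathcal L$ be a uniformly random translate of the lattice $(10\nu/\sqrt m)\,\mathbb Z^m$. Every point lies within distance $5\nu$ of $\mathcal L$. Define
$$
G(w)=\min\{b,\ 16b\|w\|^2+\operatorname{dist}(w,\mathcal L)^\gamma\},\qquad G_0(w)=\min\{b,\ 16b\|w\|^2\},
$$
so that $G_0\le G\le b$. Let $\mathbb U=[-1,1]^m$ and $V_{\rm f}(w)=G(w)-\frac12\|w\|^2$.

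* For (A) and (B), take $f=u$ and $\ell=\frac12\|u-x\|^2$.
* For (C) and (D), take $f=x+u$ and $\ell=\frac12\|u\|^2$.

The function $G$ is $2$-Lipschitz. For $\gamma=2$, it is the minimum of the constant $b$ and the quadratics $16b\|w\|^2+\|w-w'\|^2$, where $w'\in\mathcal L$ and $\|w'\|\le1$. In case (D), $F=u+q$. Together with Appendix A, these facts prove property 1.

2) *The value hides the lattice.* For $z\in\mathbb R^m$ and $E\in\{\mathbb U,\ z+\mathbb U\}$, let
$$
\Phi(z)=\min_{w\in E}\{G(w)-z^\top w\},
$$
and define $\Phi_0$ in the same way from $G_0$. Then $V(x)=\frac12\|x\|^2+\Phi(x)$, with $E=\mathbb U$ in (B) and $E=x+\mathbb U$ in (C) and (D). In (A), $V(x,d)=\frac12\|x\|^2+\Phi(x+d)$ with $E=\mathbb U$. Define $\hat V$ by replacing $\Phi$ with $\Phi_0$. Since $\Phi_0\le\Phi$, it remains to show that $\Phi\le\Phi_0+\varepsilon$.

Let $w^\circ$ attain $\Phi_0(z)$. If $G_0(w^\circ)=b$, then $G(w^\circ)=b$ and $\Phi(z)=\Phi_0(z)$.

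Otherwise $\|w^\circ\|<\frac14$. The set $E$ has a vertex $w$ with $z^\top w\ge\|z\|$, so
$$
-\tfrac14\|z\|\le\Phi_0(z)\le b-\|z\| .
$$
Hence $\|z\|\le4b/3\le\frac12$, and $E$ contains the ball of radius $\frac12$ around the origin. Thus $w^\circ$ is an unconstrained local minimizer of $16b\|w\|^2-z^\top w$, which gives $z=32bw^\circ$.

A lattice point $w'$ nearest to $w^\circ$ satisfies $\|w'\|\le\frac14+5\nu\le\frac12$, so it lies in $E$. Therefore
$$
\Phi(z)\le16b\|w'\|^2-z^\top w'=\Phi_0(z)+16b\|w'-w^\circ\|^2\le\Phi_0(z)+400b\nu^2 .
$$
This proves property 2.

3) *Evaluations miss the wells.* The unit ball in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. For any fixed $w$, it follows that
$$
\Pr\big(\operatorname{dist}(w,\mathcal L)\le\nu\big)\le\big(\sqrt{2\pi e}/10\big)^m\le2^{-m}.
$$
If this distance exceeds $\nu$, then $G=b$ in a neighborhood of $w$.

Fix the algorithm's internal randomness, and answer its queries as if $G\equiv b$. Its queries and its output $u$ then form a list of at most $2^{m-1}$ points that does not depend on $\mathcal L$. With probability at least $\frac12$, all these points are farther than $\nu$ from $\mathcal L$. On this event, the true run coincides with the simulated one, and $Q(0,u)=G(u)=b$. Since $V(0)\le\Phi_0(0)+\varepsilon=\varepsilon$,
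$$
\Delta(0,u)\ge b-\varepsilon\ge\frac b2\ge\frac1{40}\,\varepsilon^{\gamma/(\gamma+2)} .
$$
Averaging over the internal randomness proves property 3. ∎
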